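# The Price of Envelope Dimension Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope methods are valued for their small standard errors, but these are computed as if the envelope dimension were known. The dimension can be selected consistently, yet it has remained unclear how much of the gain survives in confidence intervals that stay valid after selection. This paper answers the question in finite samples for the normal model, with the number of variables $p$ allowed to be proportional to the sample size $n$. Suppose the true dimension is $u$ and dimensions up to $k$ are entertained. We prove a lower bound on the length of every valid interval, for every covariance matrix and contrast. We also construct an interval that is valid without any condition on eigenvalue gaps or signal strength. For separated signals, evenly spread spectra and diffuse contrasts, the two bounds agree up to constants, except for a logarithmic factor near a critical value of $k-u$. Up to logarithms, each spare dimension costs the fraction $\min(p,n/p)^{-1/2}$ of the standard interval's length. Hence $\sqrt{\min(p,n/p)}$ spare dimensions reduce any gain to a constant factor.

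## 1 Introduction

An envelope estimator discards the part of a standard estimator that lies in directions carrying noise but no signal. Cook, Li and Chiaromonte (2010) introduced the idea for multivariate regression, and Cook and Zhang (2015) extended it to general estimation problems. Zhang and Mai (2018) showed that two model-free criteria, FG and 1D, select the envelope dimension consistently. They also argued that choosing a slightly too large dimension does little harm.

The purpose of selecting the dimension is to make sharper statements about the parameter. Consistency at each fixed parameter does not justify such statements (Leeb and Pötscher, 2005). Eck and Cook (2017) and Eck (2023) address selection uncertainty by averaging over dimensions and bootstrapping, but their theory also keeps the parameter and $p$ fixed. Eck (2023) describes the gains as being mitigated by selection "to an unknown degree". High-dimensional work such as Kwon and Zou (2023) concerns prediction risk. To my knowledge, neither an optimal uniformly valid envelope interval nor its length has been found.

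If no dimension is ruled out beforehand, the model is unrestricted, and Pratt (1961) already limits the gain to a constant factor. The open case is an analyst who assumes only that the dimension is at most $k$ and lets the data choose. Under the conditions of Theorem 3, the answer at a parameter of dimension $u$ is

$$
\frac{\text{shortest valid interval}}{\text{standard interval}}\ \asymp\ \frac{\sigma_{\rm env}}{\sigma_{\rm std}}+\min\Big\{1,\ (k-u)\sqrt{h_0\log(e/h_0)}\Big\},\qquad h_0=\max\Big\{\frac1p,\ \frac pn,\ \sqrt{\frac{\log n}{n}}\Big\}. \tag{1.1}
$$

The first term is the usual ratio of standard errors for known $u$. The second is the price of selection. A logarithmic gap between the bounds remains when $k-u$ is just below $\sqrt{\min(p,n/p)}$.

There are three contributions. First, Theorem 1 bounds the length of every valid interval from below, at every parameter. It covers FG and 1D selection, model averaging and any bootstrap. Second, Theorem 2 gives an explicit interval that is valid over the whole model of dimension at most $k$, and bounds its length. Third, Theorem 3 matches the bounds to give (1.1).

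The closest results concern linear functionals of a vector that is sparse in a *known* basis (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017; Cai and Guo, 2017). The threshold $\sqrt p$ comes from that literature, and our weighted prior is of the kind used by Chhor, Mukherjee and Sen (2024) and Xie and Huang (2025). An envelope parameter is sparse in the eigenbasis of an unknown matrix, and that basis cannot be estimated when $p\gg\sqrt n$ and the spectrum is bounded. This produces the new scale $n/p$. The lower bound hides a planted eigenvector, in the spirit of undetectable spikes (Onatski, Moreira and Hallin, 2013). The upper bound replaces sparsity by the degree of a rational function, whose values can be estimated even when the eigenvectors cannot.

## 2 Review of envelopes and honest intervals

We observe independent

$$
\widehat\theta\sim N_p(\theta,M/n),\qquad X_1,\dots,X_n\sim N_p(0,M), \tag{2.1}
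$$

with $\theta$ and $M>0$ unknown. This is the canonical form of multivariate regression on one predictor, the $X_l$ being residual contrasts. It is a special case of the model-free framework, so our lower bounds apply there too. The target is $a^T\theta$ for a given unit vector $a$.

**Definition 1 (Envelope).** The envelope $\mathcal E_M(\theta)$ is the smallest $M$-invariant subspace containing $\theta$. Let $\mathcal A_k$ be the set of all $(M,\theta)$ with $\dim\mathcal E_M(\theta)\le k$.

The dimension $u$ of the envelope is the number of eigenspaces of $M$ on which $\theta$ has a nonzero projection. Choose orthonormal eigenvectors $v_j$, with eigenvalues $\lambda_j$, so that $v_1,\dots,v_u$ span the envelope and $\lambda_{u+1}\le\dots\le\lambda_p$. The first $u$ directions are called *material* and the others *immaterial*. Subscripts on $a$ and $\theta$ denote coordinates in this basis.

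The standard variance is $\sigma_{\rm std}^2=a^TMa$, and its immaterial part is $\sigma_0^2=\sum_{j>u}a_j^2\lambda_j$. If $u$ is known and the material eigenvalues are simple, the asymptotic variance formula of Cook, Li and Chiaromonte (2010) reads

$$
\sigma_{\rm env}^2=\sum_{i\le u}a_i^2\lambda_i+\sum_{j>u}a_j^2\lambda_j\frac{t_j}{1+t_j},\qquad t_j=\sum_{i\le u}\frac{\theta_i^2\lambda_i}{(\lambda_i-\lambda_j)^2}. \tag{2.2}
$$

**Definition 2 (Honest interval).** Fix $0<\alpha\le1/4$. An interval $\mathcal I$ is *$k$-honest* if it covers $a^T\theta$ with probability at least $1-\alpha$ at every point of $\mathcal A_k$. Let ${\rm len}(\mathcal I;M,\theta)$ be the $(1-\alpha)$-quantile of $\sqrt n\,|\mathcal I|$, and put

$$
L_k(M,\theta)=\inf\{{\rm len}(\mathcal I;M,\theta):\ \mathcal I\text{ is }k\text{-honest}\}.
$$

The infimum allows intervals designed with $(M,\theta)$ in mind. Our upper bounds come from a single interval that does not know this point. Throughout, $s=k-u$ is the number of spare dimensions.

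## 3 Inference after envelope dimension selection

### 3.1 A lower bound for every procedure

A *block* is a set of immaterial indices. For a block $g$, let $N_g$ be its size, let $1+\delta_g$ be the ratio of its largest to its smallest eigenvalue, and let $w_g^2=\sum_{j\in g}a_j^2\lambda_j$. Call the block *unresolved* if

$$
\delta_g^2\le\epsilon_0^2\min(1,N_g/n),
$$

where $\epsilon_0>0$ is an absolute constant fixed in Appendix B. For a family of disjoint blocks with $w_g>0$, define

$$
\Phi_s=\inf_{t\ge0}\Big\{st+\Big(\sum_g w_g^2e^{-t^2/w_g^2}\Big)^{1/2}\Big\}.
$$

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $n,p,M,\theta,a$, all $k>u$ and every family of disjoint unresolved blocks,

$$
L_k(M,\theta)\ge c\,\Phi_s .
$$

Moreover, suppose an interval lies within distance $c\Phi_s/\sqrt n$ of $a^T\theta$ with probability at least $1-\beta$ under $(M,\theta)$. Then its infimal coverage over $\mathcal A_k$ is at most $\sqrt{2\beta}$.

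**Corollary 1.** Let $\varphi(x)=\{x\log(1+1/x)\}^{1/2}$. For every contrast and $s\ge1$,

$$
L_k(M,\theta)\ge c\,\sigma_0\,\varphi(s^2/m)
$$

with each of the following choices of $m$:

- (a) the number of distinct immaterial eigenvalues;
- (b) $1+\sqrt n\log(\lambda_p/\lambda_{u+1})$;
- (c) $\min(p,n/p)$, provided $p\le n$ and $\lambda_{j+1}/\lambda_j\le1+K/p$ for $u<j<p$.

The constant is absolute in (a) and (b), and depends only on $K$ in (c).

Three consequences stand out. First, if the immaterial covariance is a multiple of the identity, as in Model (III) of Zhang and Mai (2018), one spare dimension forces length of order $\sigma_0$. Second, the same happens when one eigenvalue carries a fixed share of $\sigma_0^2$, because $\Phi_1\ge\max_g w_g$. Third, if the immaterial condition number is bounded, $n^{1/4}$ spare dimensions always have this effect, however large $p$ is.

### 3.2 An honest envelope interval

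Fix $K\ge2$. The procedure is tuned to immaterial eigenvalues in $[1,K]$, but its validity does not depend on this guess. It uses a large constant $A$ and a small constant $\epsilon_1$, which depend only on $K$ and $\alpha$.

Put $Y=\sqrt n\,\widehat\theta$. Split the $X_l$ into four batches of size $n'=\lfloor n/4\rfloor$, with second-moment matrices $S_0,\dots,S_3$. Let $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of $S_1$, and let $\tilde v_j$ be the unit eigenvector of $S_2$ with the same eigenvalue rank.

**Step 1 (Selection).** Let $\widehat O$ index the $\hat\lambda_j$ at distance at least $0.45$ from $[1,K]$, and put $\hat u=|\widehat O|$. Check the following:

- all other $\hat\lambda_j$ are within $0.05$ of $[1,K]$;
- $\hat u\le\min(k,K)$, $\|S_1\|\le2K^2$ and $Y^TS_1^{-1}Y\le4Kn$;
- $|\log(\hat\lambda_i/\hat\lambda_j)|\ge1/(2K)$ and $|\tilde v_i^TY|\ge A\hat\lambda_i^{1/2}$ for all $i\in\widehat O$ and $j\ne i$.

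**Step 2 (Estimation).** Set

$$
\tilde\mu=\sum_{i\in\widehat O}\frac{\tilde v_i^TY}{\tilde v_i^T\hat v_i}\,\hat v_i,\qquad r=Y-\tilde\mu,\qquad \hat\sigma=\sum_{i\in\widehat O}\hat\lambda_i^{1/2}\Big(|a^T\hat v_i|+\frac{|\tilde v_i^TY|}{\sqrt n}\Big).
$$

The second batch removes the bias of the sample eigenvectors, as in Koltchinskii, Löffler and Nickl (2020).

**Step 3 (Resolution).** Let $\eta$ be twice the smallest $y\ge Ah_0$ such that

$$
\sup_{0\le x\le K+1}\|(S_0-x-\mathrm iy)^{-1}\|_F+\sqrt p\le\epsilon_1\sqrt n/4 .
$$

Check that $(k-\hat u)\eta\le1/400$.

**Step 4 (Allowance for missed directions).** With $G=(S_3-x-\mathrm i\eta)^{-1}$ and $\mathcal N(b)=\|Gb\|+\|b\|$, put

$$
\widehat\Lambda=\sup_{3/4\le x\le K+1/4}\Big\{|a^TGr|+\mathcal N(a)\big(1+\mathcal N(r)/\sqrt n\big)\Big\}.
$$

If all checks pass, form

$$
n^{-1/2}\Big[a^T\tilde\mu\ \pm\ A\big\{\hat\sigma+(k-\hat u)\,\eta\,\widehat\Lambda\big\}\Big]. \tag{3.1}
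$$

Otherwise replace (3.1) by the real line. Let $\widehat{\mathcal I}$ be the shorter of this interval and the standard $t$-interval of level $1-\alpha/2$.

To state the length bound we need the following condition. It allows the material eigenvalues to be arbitrarily small, which is the classical setting for large gains.

**Condition S.**

- (i) $u\le K$, $\|M\|\le K^2$, and the immaterial eigenvalues lie in $[1,K]$. Each material $\lambda_i$ is at distance at least $1/2$ from $[1,K]$, and $|\log(\lambda_i/\lambda_j)|\ge1/K$ for $j\neq i$.
- (ii) $\theta^TM^{-1}\theta\le K$, and $n\theta_i^2\ge16A^2\lambda_i$ for $i\le u$.
- (iii) $\sum_{j>u}a_j^2\ge K^{-2}$.

Let $w(h)^2$ be the largest value of $\sum_{j>u,\ \lambda_j\in J}a_j^2$ over intervals $J$ of length $h$.

**Theorem 2.** There are constants $A,\epsilon_1,c_1,C>0$, depending only on $K$ and $\alpha$, such that the following hold whenever $p\le c_1n$.

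(a) $\widehat{\mathcal I}$ is $k$-honest.

(b) Let $(M,\theta)\in\mathcal A_k$ satisfy Condition S. Let $h\in[h_0,1]$ be such that no interval of length $h$ contains more than $2Knh^2$ immaterial eigenvalues. Then

$$
{\rm len}(\widehat{\mathcal I};M,\theta)\le C\min\Big\{\sigma_{\rm std},\ \sigma_{\rm env}+s\,w(h)\sqrt{\log(e/h_0)}\Big\}.
$$

Part (a) allows tied eigenvalues, arbitrarily weak signals and any condition number. In part (b), $h=\max(h_0,\sqrt{p/n})$ is always admissible. When $k=u$, the interval has length of the oracle order $\sigma_{\rm env}$, even for $p$ proportional to $n$.

### 3.3 The sharp rate

**Theorem 3.** Let $p\le c_1n$, and let $(M,\theta)\in\mathcal A_k$ satisfy Condition S. Suppose that

$$
\frac1{Kp}\le\lambda_{j+1}-\lambda_j\le\frac Kp\quad(u<j<p),\qquad w(h_0)^2\le Kh_0 .
$$

Put $\mathcal L=\sigma_{\rm env}+\sigma_{\rm std}\min\{1,s\sqrt{h_0\log(e/h_0)}\}$. If $s\le h_0^{-0.49}$ or $s\ge\sqrt{\min(p,n/p)}$, then

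$$
c\,\mathcal L\ \le\ L_k(M,\theta)\ \le\ {\rm len}(\widehat{\mathcal I};M,\theta)\ \le\ C\,\mathcal L ,
$$

with constants depending only on $K$ and $\alpha$. For the remaining $s$, the same holds with the lower bound divided by $\log^{3/4}(e/h_0)$.

The scale $p/n$ has a simple explanation. A spectral window of width $\delta$ holds about $p\delta$ eigenvalues. Any vector in their span becomes an exact eigenvector after a rank-two change of $M$ of size $\delta$. For a random vector this change is undetectable when $\delta\lesssim\sqrt{p\delta/n}$, that is, when $\delta\lesssim p/n$. One envelope dimension can therefore occupy $p^2/n$ directions at once. The same scale governs the spread of sample eigenvectors in Ledoit and Péché (2011).

### 3.4 Role of $k$

Table 1 gives the cost of one spare dimension under Theorem 3. It falls with $p$ until $p$ is about $\sqrt n$, and then rises.

| Range of $p$ | $h_0$ | Cost relative to the standard interval |
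|---|---|---|
| $p\le\sqrt{n/\log n}$ | $1/p$ | $\{\log(ep)/p\}^{1/2}$ |
| intermediate | $\sqrt{\log n/n}$ | $n^{-1/4}\log^{3/4}n$ |
| $\sqrt{n\log n}\le p\le c_1n$ | $p/n$ | $\{(p/n)\log(n/p)\}^{1/2}$ |

*Table 1: Order of the extra length caused by one spare dimension.*

For example, take $p\asymp n^{3/4}$, $u=1$, $\lambda_1=1/2$, $\theta_1=n^{-1/4}$ and $a_j^2=1/p$. The optimal length ratio is of order $n^{-1/4}$ if $k=1$, and of order $n^{-1/8}\sqrt{\log n}$ if $k=2$. It is of order one if $k\asymp n^{1/8}$, although $k/p\to0$.

Thus mild overestimation is harmless for inference when $s\sqrt{h_0\log(e/h_0)}\lesssim\sigma_{\rm env}/\sigma_{\rm std}$. The larger the promised gain, the fewer spare dimensions it tolerates. The bound $k$ is an assumption made before seeing the data, and cannot be replaced by a selected dimension.

The upper bound is proved for normal data and a vector parameter. Its constants have not been calibrated for practical use.

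# Appendix

## A Some useful preparation

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $K$. In this section $S$ is the second-moment matrix of $n'\asymp n$ independent $N_p(0,M)$ vectors. We use three standard facts, in which $f$ is a function of a standard normal vector.

- (G1) If $f$ is $L$-Lipschitz, then $Ee^{t(f-Ef)}\le e^{t^2L^2/2}$.
- (G2) $\|f-Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ for $q\ge2$ (Pisier, 1986).
- (G3) $\|M^{-1/2}SM^{-1/2}-I\|\le C\sqrt{(p+t)/n'}$ with probability at least $1-2e^{-t}$, if $p+t\le n'$ (Vershynin, 2018, Theorem 4.6.1).

The first lemma converts a bound on the envelope dimension into a bound on bias. Part (a) is a Bernstein inequality for rational functions; compare Borwein and Erdélyi (1996).

**Lemma 1.** Let $F(\omega)=\sum_{l=1}^s\psi_l/(x_l-\omega)$, with real $\psi_l$ and distinct real $x_l$. Put $\psi=\sum_l\psi_l$.

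(a) For $b>0$ and $\Lambda_b=\sup_{{\rm Im}\,\omega\ge b}|F(\omega)|$, we have $|\psi|\le sb\Lambda_b$.

(b) Suppose all $x_l\in[0.9,K+0.1]$ and $s\eta\le1/400$. Suppose $|F|\le\Lambda$ on a continuous curve in $\{0<{\rm Im}\,\omega\le2\eta\}$ whose endpoints have real parts at most $0.76$ and at least $K+0.24$. Then $|\psi|\le4s\eta\Lambda$.

*Proof.* (a) Let $P(\omega)=\prod_l(\omega-x_l)$ and $P_b(\omega)=P(\omega-2\mathrm ib)$. These have equal modulus on ${\rm Im}\,\omega=b$. The function $FP/P_b$ is analytic on ${\rm Im}\,\omega\le b$ and vanishes at infinity. By the maximum principle,

$$
|FP|\le\Lambda_b|P_b|\quad\text{on }{\rm Im}\,\omega\le b. \tag{A1}
$$

For complex $\zeta$ with $|\zeta|>\Lambda_b$, the monic polynomial $P_b-FP/\zeta$ therefore has all its $s$ roots in ${\rm Im}\,\omega>b$. Their sum is $\sum_l x_l+2\mathrm isb-\psi/\zeta$, so ${\rm Im}(\psi/\zeta)<sb$. Optimizing over $\zeta$ gives (a).

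(b) Take $b=2\eta$. Join the curve to its mirror image by two vertical segments. The resulting closed curve winds around every pole, and $|F|\le\Lambda$ on the mirror image.

Points within $0.05$ of the segments are at least $0.09$ from every pole. There (A1) and the definition of $\Lambda_b$ give $|F|\le\Lambda_b(1+45\eta)^s\le1.2\Lambda_b$. Cauchy's estimate gives $|F'|\le24\Lambda_b$ on the segments, and hence $|F|\le\Lambda+48\eta\Lambda_b$ on them.

The maximum principle on the unbounded component of the complement of the closed curve yields $\Lambda_b\le\Lambda+\Lambda_b/8$. Now apply (a). ∎

Let $\mathcal G(S)$ be the event $\|M^{-1/2}SM^{-1/2}-I\|\le1/(100K^2)$. On this event, each ordered eigenvalue of $S$ has relative error at most $1/(100K^2)$.

**Lemma 2.** Suppose $|\log(\lambda_i/\lambda_j)|\ge1/(3K)$ for all $j\ne i$. On $\mathcal G(S)$, the eigenvector of $S$ with the rank of $\lambda_i$ is proportional to $v_i+d$, where $d\perp v_i$. Set $d=0$ off $\mathcal G(S)$. For every real vector $b$, complex matrix $B$ and $q\ge2$,

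$$
nE(b^Td)^2\lesssim\sum_{j\neq i}b_j^2\min\Big(\frac{\lambda_i}{\lambda_j},\frac{\lambda_j}{\lambda_i}\Big),\qquad \sqrt n\,\big\|\,\|Bd\|\,\big\|_{L^q}\lesssim\|B\|_F+\sqrt q\,\|B\|.
$$

*Proof.* Let $S_\perp$ and $M_\perp$ be the compressions to $v_i^\perp$, and let $g$ be the projection of $Sv_i$ on that space. Given the data in $v_i^\perp$, we have $g\sim N(0,\lambda_iS_\perp/n')$.

The event $\mathcal G(S)$ implies the same relative bound for $S_\perp$ and $M_\perp$. Condition on data in $v_i^\perp$ satisfying that bound. Then $S_\perp$ has no eigenvalue within $\lambda_i/(5K)$ of $\lambda_i$. On $\mathcal G(S)$, the eigenvector equation gives $d=f(\hat\lambda_i)$, where $f(\zeta)=(\zeta-S_\perp)^{-1}g$.

By Cauchy's formula, $\|Bd\|$ is at most twice the average of $\|Bf(\zeta)\|$ over the circle $|\zeta-\lambda_i|=\lambda_i/(10K)$. On this circle, $f(\zeta)$ is a linear image of a standard normal vector, with

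$$
nE\,ff^*\lesssim\lambda_iS_\perp(S_\perp+\lambda_i)^{-2}.
$$

The right side is at most $I$, so (G1) gives the second claim. It is also at most $2M_\perp/\lambda_i$ and at most $2\lambda_iM_\perp^{-1}$. Splitting $b$ into its parts on eigenvalues below and above $\lambda_i$ gives the first claim. ∎

The next lemma is a local law of the type in Knowles and Yin (2017). We need it for arbitrary spectra, under a hypothesis that the data can check. The proof uses integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011).

For $z=x+\mathrm iy$ and a vector or matrix $B$, write

$$
G=(S-z)^{-1},\qquad \mathcal N(B)=\|GB\|_F+\|B\|_F,\qquad \nu(B)=\|\mathcal N(B)\|_{L^2}.
$$

Define the nonrandom quantities

$$
\gamma=1-E\,{\rm tr}(GS)/n',\qquad \omega=z/\gamma,\qquad R=(\gamma M-z)^{-1}=\gamma^{-1}(M-\omega)^{-1}.
$$

**Lemma 3.** There are $C_1,\epsilon_1>0$, depending only on $K$, with the following property. Let $\|M\|\le3K^2$, $0\le x\le K+1$, $C_1/\sqrt n\le y\le1$ and $2\le q\le ny^2$.

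(a) $\|\mathcal N(B)\|_{L^{2q}}\lesssim\nu(B)$. Also, $\nu(B)/2\le\mathcal N(B)\le2\nu(B)$ with probability at least $1-2e^{-cny^2}$.

(b) If $\nu(I)\le\epsilon_1\sqrt n$, then $|\gamma-1|\le0.01$, $|\omega-z|\le0.01$ and $y/2\le{\rm Im}\,\omega\le2y$. For real $B,a,b$,

$$
\nu(B)\asymp\|RB\|_F,\qquad \|a^T(G-R)b\|_{L^q}\lesssim\sqrt{q/n}\,\|Ra\|\,\|Rb\|.
$$

*Proof.* Write $S=M^{1/2}Z^TZM^{1/2}/n'$, with $Z$ standard normal. Since $\sqrt t\le1+|z|+|t-z|$ for $t\geq 0$, we have $\|S^{1/2}GB\|_F\lesssim\mathcal N(B)$ and $\|S^{1/2}G\|\lesssim1/y$. Differentiating in $Z$, with $dG=-G(dS)G$, gives

$$
\|\nabla\log\mathcal N(B)\|\lesssim\frac1{y\sqrt n},\qquad \|\nabla a^TGb\|\lesssim\frac{\mathcal N(a)\mathcal N(b)}{\sqrt n},\qquad \|\nabla{\rm tr}\,G\|\lesssim\frac{\mathcal N(I)}{y\sqrt n}. \tag{A2}
$$

Part (a) follows from the first bound and (G1). The second bound, (G2) and (a) give, also for complex vectors,

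$$
\|a^T(G-EG)b\|_{L^q}\lesssim\sqrt{q/n}\,\nu(a)\nu(b). \tag{A3}
$$

For (b), use $GS=I+zG$ and $\sqrt p\le\nu(I)$ to get $|\gamma-1|\lesssim\epsilon_1^2$. Also,

$$
0\le-{\rm Im}\,\gamma=yE\|S^{1/2}G\|_F^2/n'\lesssim\epsilon_1^2y.
$$

For small $\epsilon_1$, the claims about $\gamma$ and $\omega$ follow. So do the inequalities, for real $b$,

$$
\|Rb\|^2\le y^{-1}{\rm Im}\,b^TRb\le2\|Rb\|^2,\qquad \|b\|\lesssim\|Rb\|. \tag{A4}
$$

Let $\hat\gamma=1-{\rm tr}(GS)/n'$. Gaussian integration by parts gives $E(GS)=E(\hat\gamma G-GSG/n')M$. Hence

$$
EG=R-DMR,\qquad D=E\{(\hat\gamma-\gamma)G\}-E(GSG)/n'.
$$

By (A2) and (G2), $\|\hat\gamma-\gamma\|_{L^2}\lesssim1/(ny)\lesssim n^{-1/2}$. Cauchy–Schwarz and (A3) then give $|a^TDb|\lesssim\nu(a)\nu(b)/n$. Since $\nu(b)\le2\|b\|/y$,

$$
|a^T(EG-R)b|\lesssim\nu(a)\|Rb\|/(ny). \tag{A5}
$$

Take $a=b$ and use ${\rm Im}\,b^TGb=y\|Gb\|^2$. With (A4), this gives

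$$
\nu(b)^2\lesssim\|Rb\|^2+\nu(b)\|Rb\|,\qquad \|Rb\|^2\lesssim\nu(b)^2+\nu(b)\|Rb\|.
$$

Thus $\nu(b)\asymp\|Rb\|$. Summing over columns treats matrices. The last claim follows from (A3) and (A5). ∎

## B Proof for Theorem 1

Constants in this section are absolute. Put $\mu=\sqrt n\,\theta$, so that $Y\sim N(\mu,M)$. The first step hides one envelope direction in one block.

**Lemma 4.** Let $\tau\ge1$, and let a block satisfy $\delta^2\le\epsilon_0^2\min\{1,(N+\tau^2)/n\}$, with $\epsilon_0$ small. On the span of the block there is a random pair $(M',\mu')$ such that $\mu'$ is an eigenvector of $M'$ and $a^T\mu'\ge\epsilon_0\tau w/2$. The resulting mixture law of the block's data has divergence $\chi^2\le C\epsilon_0^2e^{\tau^2}$ from their law under $(M,\theta)$.

*Proof.* Restrict to the block and rescale, so that $M=I+\delta D$ with $0\le D\le I$. Let $e$ be the normalized projection of $a$. Put $\kappa^2=\min(1,\tau/\sqrt N)$ and

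$$
v=\kappa e+\sqrt{1-\kappa^2}\,U,
$$

where $U$ is uniform on the unit sphere of $e^\perp$. If $\kappa=1$, simply take $v=e$. Define

$$
f=(I-vv^T)Mv,\qquad M'=M-vf^T-fv^T,\qquad \mu'=\rho v,\qquad \rho=\epsilon_0\tau/\kappa .
$$

Then $M'v=(v^TMv)v$, $\|f\|\le\delta$, and $a^T\mu'\ge\epsilon_0\tau w/\sqrt{1+\delta}$.

The data can be generated from one $N(\mu',M/2)$ vector and $n+1$ independent $N(0,M'-M/2)$ vectors, by summation and by adding $N(0,M/2)$ noise. It suffices to bound the divergence in this larger experiment.

Let $\Delta=2M^{-1/2}(M'-M)M^{-1/2}$, and let bars denote an independent copy. The Gaussian second-moment formula gives

$$
1+\chi^2\le E\big[\exp(2\rho^2v^TM^{-1}\bar v)\,\det(I-\Delta\bar\Delta)^{-(n+1)/2}\big].
$$

Write $\Delta=-2\delta\,VJV^T$, where $V=M^{-1/2}(v,\ Dv-(v^TDv)v)$ and $J$ exchanges two coordinates. The entries of $V^T\bar V$ are at most $2T$ in modulus, where

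$$
T=\sum_{l=0}^2|v^TD^lM^{-1}\bar v|\le3.
$$

So $\Delta\bar\Delta$ has at most two nonzero eigenvalues, each of modulus at most $C\delta^2T^2$. Therefore

$$
1+\chi^2\le E\exp(2\rho^2T+Cn\delta^2T^2).
$$

If $\tau^2\ge N$, the exponent is at most $C\epsilon_0^2\tau^2$. Otherwise, $T\le3\kappa^2+\zeta/\sqrt N$ with $\zeta$ sub-Gaussian of bounded norm, by concentration of linear functions on the sphere. In that case $\rho^2=\epsilon_0^2\tau\sqrt N$ and $n\delta^2\le2\epsilon_0^2N$, so the exponent is at most $C\epsilon_0^2(\tau^2+\zeta^2)$.

In both cases $\chi^2\le e^{C\epsilon_0^2\tau^2}-1\le C\epsilon_0^2e^{\tau^2}$, the last step by convexity. ∎

**Lemma 5.** For disjoint blocks, let $\tau_g\geq 1$ satisfy the hypothesis of Lemma 4. Let $\pi_g\in[0,1]$, $0<y_g\le\tau_gw_g$ and $\Psi=\sum_g\pi_gy_g$. Suppose

$$
\sum_g\pi_g\le s,\qquad \sum_g\pi_g^2e^{\tau_g^2}\le3,\qquad \max_g y_g\le2\Psi .
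$$

Then both conclusions of Theorem 1 hold with $\Psi$ in place of $\Phi_s$.

*Proof.* Let $\xi_g$ be independent Bernoulli$(\pi_g/2)$ variables, and let

$$
W=\mathbf 1\Big\{\sum_g\xi_g\le s\Big\}\sum_g\xi_gy_g .
$$

By Markov's inequality, $P(\sum_{g'\ne g}\xi_{g'}\ge s)\le1/2$, so $EW\ge\Psi/4$. Also $EW^2\le5\Psi^2/4$. The Paley–Zygmund inequality gives $P(W\ge\Psi/8)\ge1/80$.

Condition $\xi$ on this event, and apply Lemma 4 independently in each block with $\xi_g=1$. The new mean is a sum of at most $u+s$ eigenvectors of the new covariance matrix. The prior is therefore supported in $\mathcal A_k$. It raises $a^T\mu$ by at least $\epsilon_0\Psi/16$.

The data in different blocks are independent under all these parameters. Thus, with $\xi$ and $\bar\xi$ unconditioned on the right,

$$
\chi^2\le80^2\,E\Big[\prod_g(1+\chi_g^2)^{\xi_g\bar\xi_g}-1\Big]\le80^2\big(e^{C\epsilon_0^2}-1\big).
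$$

Fix $\epsilon_0$ so that this is at most $1/5$. The total variation distance is then less than $1/4$.

Suppose a $k$-honest interval had ${\rm len}=l<\epsilon_0\Psi/16$ at $(M,\theta)$. The event $\{a^T\theta\in\mathcal I,\ \sqrt n|\mathcal I|\le l\}$ would have probability at least $1-2\alpha$ there and at most $\alpha$ under the mixture. This contradicts $\alpha\le1/4$.

For the second conclusion, take $c<\epsilon_0/16$. Covering any target in the prior's support requires an event of probability at most $\beta$ under $(M,\theta)$. By Cauchy–Schwarz, this event has mixture probability at most $\sqrt{(1+\chi^2)\beta}$. ∎

To prove Theorem 1, put

$$
V(t)^2=\sum_g w_g^2e^{-t^2/w_g^2},\qquad \pi_g=\frac{w_ge^{-t^2/w_g^2}}{V(t)},\qquad \tau_g=\max(1,t/w_g),\qquad y_g=\max(w_g,t).
$$

Then $\pi_g\le e^{-t^2/(2w_g^2)}$ and $\sum_g\pi_g^2e^{\tau_g^2}\le e$. Take $t=0$ if this gives $\sum_g\pi_g\le s$. Otherwise choose $t$, by continuity, so that $\sum_g\pi_g=s$.

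In both cases $\Psi\ge\max\{V(t),st\}\ge\Phi_s/2$. Finally, $t\le\Psi$, and $w_g\ge t$ implies $w_g\le\sqrt e\,V(t)$. So $\max_g y_g\le2\Psi$, and Lemma 5 applies. ∎

## C Proof for Corollary 1

Suppose the immaterial indices are partitioned into at most $m$ unresolved blocks. The map $x\mapsto xe^{-t^2/x}$ is convex, so Jensen's inequality gives $V(t)^2\ge\sigma_0^2e^{-mt^2/\sigma_0^2}$. With $\rho=s/\sqrt m$,

$$
\Phi_s\ge\sigma_0\inf_{x\ge0}(\rho x+e^{-x^2/2})\ge c\,\sigma_0\,\varphi(\rho^2).
$$

For the last step, split at $x^2=\frac12\log(1+\rho^{-2})$. Changing $m$ by a constant factor changes $\varphi(s^2/m)$ by at most a constant factor, so it remains to find the partitions.

For (a), group equal eigenvalues. For (b), cut the logarithmic spectrum into intervals of length $\log(1+\epsilon_0/\sqrt n)$.

For (c), use consecutive runs of $N=\max(1,\lfloor c'p^2/n\rfloor)$ indices, the last run possibly shorter. Singletons are unresolved. For small $c'$, a run of $2\le N_g\le N$ indices has $\delta_g\le2KN_g/p$. Hence $n\delta_g^2\le4K^2c'N_g\le\epsilon_0^2N_g$, and the run is unresolved because $N_g\le n$. There are $O(\min(p,n/p))$ runs. ∎

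## D Proof for Theorem 2

Write $U\lesssim_PV$ if, for each $\beta>0$, we have $|U|\le C(K,\beta)V$ with probability at least $1-\beta$, once $A$ is large and $c_1$ is small. "With high probability" has the same meaning. Only $O(K)$ such statements are used, so their total failure probability can be made less than $\alpha/2$. The constants in Steps 1–4 do not depend on $A$. Note that $n\ge1/c_1$.

Let $\mu=\sqrt n\theta$ and $\varepsilon=Y-\mu$. For (a), it suffices to show that (3.1) is formed and misses the target with probability at most $\alpha/2$.

**Step 1: What the checks certify.** By (G3), the events $\mathcal G(S_1)$, $\mathcal G(S_2)$ and $\{\varepsilon^TM^{-1}\varepsilon\le n\}$ hold with high probability. Let $O$ index the eigenvalues of $M$ at distance at least $0.4$ from $[1,K]$. If these events occur and the checks pass, then $\widehat O=O$, matching eigenvalues by rank, and:

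- $|O|\le K$, $\|M\|\le3K^2$ and $\mu^TM^{-1}\mu\le16Kn$;
- every eigenvalue outside $O$ lies in $[0.9,K+0.1]$;
- Lemma 2 applies to every $i\in O$.

These three properties are nonrandom. If one fails, the checks pass only with small probability. We may therefore assume them.

**Step 2: The selected directions.** For $i\in O$, let $d_i$ and $\tilde d_i$ be the vectors of Lemma 2 for $S_1$ and $S_2$. On the events above,

$$
\tilde\mu=\sum_{i\in O}b_i(v_i+d_i),\qquad b_i=\frac{(v_i+\tilde d_i)^TY}{1+d_i^T\tilde d_i}.
$$

Lemma 2 and independence give

$$
\|d_i\|+\|\tilde d_i\|\lesssim_P\sqrt{p/n},\qquad d_i^T\tilde d_i\lesssim_P\sqrt p/n,\qquad E(\tilde d_i^TY)^2\lesssim\frac{\lambda_i}n\,E\,Y^TM^{-1}Y\lesssim\lambda_i .
$$

Since $|\mu_i|\lesssim\sqrt{n\lambda_i}$, it follows that

$$
(v_i+\tilde d_i)^TY-\mu_i\lesssim_P\sqrt{\lambda_i},\qquad b_i-\mu_i\lesssim_P\sqrt{\lambda_i}. \tag{A6}
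$$

If $|\mu_i|<A\sqrt{\lambda_i}/2$ for some $i\in O$, the signal check passes only with small probability. So assume the opposite inequality for all $i\in O$. Then $|\tilde v_i^TY|\asymp|b_i|\asymp|\mu_i|$ with high probability.

Put $\sigma_O=\sum_{i\in O}|a_i|\sqrt{\lambda_i}$ and $\sigma_*=\sigma_O+\sum_{i\in O}|\theta_i|\sqrt{\lambda_i}$. By Lemma 2,

$$
a^Td_i\lesssim_Pn^{-1/2}\big(\sqrt{\lambda_i}+\sigma_O/\sqrt{\lambda_i}\big).
$$

Together with (A6), this gives

$$
a^T\tilde\mu-\sum_{i\in O}a_i\mu_i\lesssim_P\sigma_* . \tag{A7}
$$

It also gives $\sqrt{\lambda_i}\,a^Td_i\lesssim_P|\theta_i|\sqrt{\lambda_i}+\sigma_O/\sqrt n$. The last term can be absorbed for large $n$, so $\hat\sigma\asymp\sigma_*$ with high probability.

Let $\mu^0=\mu-\sum_{i\in O}\mu_iv_i$. Then

$$
r-\mu^0=\varepsilon-\sum_{i\in O}(b_i-\mu_i)v_i-\sum_{i\in O}\frac{b_i}{\sqrt n}\,\sqrt n\,d_i . \tag{A8}
$$

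The coefficients here are $\lesssim_P1$. Each of the vectors $\zeta=\varepsilon,\ v_i,\ \sqrt n\,d_i$ is independent of $(S_0,S_3)$ and satisfies

$$
\big\|\,\|B\zeta\|\,\big\|_{L^q}\lesssim\|B\|_F+\sqrt q\,\|B\|. \tag{A9}
$$

Because every $\mu_i$ with $i\in O$ is nonzero, $\mu^0$ has nonzero projections on at most $s'=k-|O|$ eigenspaces. If $s'=0$, then $\mu^0=0$ and (A7) proves (a). Otherwise (3.1) is formed only when $\eta\le1/400$, so we may assume $Ah_0<1$.

**Step 3: The resolution is sufficient.** Let $y_*$ be the smallest $y\ge Ah_0$ with $\sup_{0\le x\le K+1}\nu(I)\le\epsilon_1\sqrt n$. Both $\mathcal N(I)$ and $\nu(I)$ decrease in $y$, and both are at most $2\sqrt p$ at $y=1$.

If $y_*>Ah_0$, then $\nu(I)=\epsilon_1\sqrt n$ at some point of height $y_*$. The event $\eta/2<y_*$ forces $\mathcal N(I)\le\nu(I)/4$ at this fixed point, with $\mathcal N$ computed from $S_0$. By Lemma 3(a), this has small probability.

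Hence, with high probability, Lemma 3(b) applies at all points with $0\le x\le K+1$ and $\eta/2\le y\le1$. Condition on such an $S_0$.

**Step 4: The missed directions.** Assume $s'\eta\le1/400$. The function

$$
F(\omega)=a^T(M-\omega)^{-1}\mu^0
$$

has at most $s'$ poles, all in $[0.9,K+0.1]$. Its coefficients sum to $a^T\mu^0$. By Lemma 3(b), the curve $\omega(x+\mathrm i\eta)$, for $3/4\le x\le K+1/4$, meets the conditions of Lemma 1(b).

Let $z_*$ maximize $|F(\omega(z))|$ along it. Given $S_0$, this point is nonrandom. At $z_*$, (A8) and (A9) give $a^TR(r-\mu^0)\lesssim_P\|Ra\|$. Apply Lemma 3 to $S_3$, conditionally on $r$, to obtain

$$
|F(\omega(z_*))|=|\gamma\,a^TR\mu^0|\ \lesssim_P\ |a^TGr|+\frac{\|Ra\|\,\|Rr\|}{\sqrt n}+\|Ra\|\ \lesssim_P\ \widehat\Lambda .
$$

Lemma 1(b) now gives $a^T\mu^0\lesssim_Ps'\eta\widehat\Lambda$. Combining this with (A7) and taking $A$ large proves (a).

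**Step 5: Length.** From now on constants may also depend on $\alpha$. Under Condition S we have $O=\{1,\dots,u\}$ and $\mu^0=0$. By (G3) and (A6), the selection checks pass with high probability.

In (2.2), $t_j\asymp\sum_{i\le u}\theta_i^2\lambda_i\lesssim1$. Therefore

$$
\sigma_{\rm env}\asymp\sigma_*=\sum_{i\le u}\sqrt{\lambda_i}\,(|a_i|+|\theta_i|),\qquad \sigma_{\rm std}\asymp\sigma_0\asymp1. \tag{A10}
$$

The $t$-interval gives the bound $C\sigma_{\rm std}$, and $\hat\sigma\asymp\sigma_*$ settles the case $s=0$.

Let $s\ge1$, and let $H\ge A$ be a large constant. Condition S(iii) implies $w(h)^2\gtrsim h$. If $2Hsh>1/400$, then $sw(h)\gtrsim1$ and the $t$-interval suffices. So assume $2Hsh\le1/400$.

We first show that $\eta\le2Hh$ with high probability. Suppose $Hh\le y\le1$ and $\nu(I)\le\epsilon_1\sqrt n$. Lemma 3(b) and the bound on eigenvalue counts give

$$
\nu(I)^2\lesssim\sum_j\frac1{(\lambda_j-{\rm Re}\,\omega)^2+y^2}\lesssim\frac{nh}y\le\frac nH .
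$$

For large $H$ this improves the hypothesis to $\nu(I)\le\epsilon_1\sqrt n/16$. The improved bound holds at $y=1$, so by continuity it holds down to $y=Hh$.

Apply Lemma 3(a) on a grid of spacing $Hh$ at that height. A union bound is valid because $n(Hh)^2\ge H^2\log n$. Moving $x$ by at most $Hh$ changes $\mathcal N(I)$ by a factor of at most two. Thus $\eta\le2Hh$ with high probability, and the remaining check passes.

Take $q=\max\{2,\log(e/h_0)\}$, and let $z$ be within $\eta/2$ of the segment that defines $\widehat\Lambda$. Then ${\rm Re}\,\omega$ is at least $0.2$ from every material eigenvalue. Summing over spectral windows of length $h$ gives

$$
\eta^2\|Ra\|^2\lesssim w(h)^2+\eta^2\lesssim w(h)^2,\qquad \|R\|_F+\sqrt q\,\|R\|\lesssim\sqrt n .
$$

For each vector $\zeta$ in (A9), Lemma 3 therefore yields

$$
\|a^TG\zeta\|_{L^q}\lesssim\frac{\sqrt q\,w(h)}\eta,\qquad \|\mathcal N(a)\|_{L^q}\lesssim\frac{w(h)}\eta,\qquad \|\mathcal N(\zeta)\|_{L^q}\lesssim\sqrt n .
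$$

For an analytic scalar or vector function $f$, the function $\|f\|^q$ is subharmonic. Its supremum on the segment is thus at most $C\eta^{-2}$ times its integral over the $\eta/2$-neighbourhood, which has area $O(\eta)$. Taking suprema in the three bounds costs only a factor $(C/\eta)^{1/q}\lesssim1$.

By (A8) and Markov's inequality, $\eta\widehat\Lambda\lesssim_P\sqrt q\,w(h)$. This proves (b). ∎

## E Proof for Theorem 3

**Upper bound.** An interval of length $h_0$ contains at most $1+Kph_0\le2Knh_0^2$ immaterial eigenvalues. Apply Theorem 2 with $h=h_0$.

**The oracle term.** As in Lemma 5, it suffices to find alternatives in $\mathcal A_u$ at total variation distance less than $1/4$. Fix $i\le u$ and a small constant $c'$.

Adding $c'\sqrt{\lambda_i}\,v_i$ to $\mu$ gives $L_k\gtrsim|a_i|\sqrt{\lambda_i}$.

Next, let $e$ be the normalized immaterial part of $a$. Let $Q$ rotate the plane spanned by $v_i$ and $e$ through the angle $\pm c'\sqrt{\lambda_i/n}$. Then $(QMQ^T,Q\theta)\in\mathcal A_u$. The matrix $B=M^{-1/2}(Q-I)M^{1/2}$ satisfies $\|B\|_F\lesssim c'/\sqrt n$. So the Kullback–Leibler divergence is at most

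$$
C\big(n\|B\|_F^2+\|BM^{-1/2}\mu\|^2\big)\lesssim c'^2 .
$$

For one choice of sign, $|a^T(Q-I)\mu|\gtrsim c'|\theta_i|\sqrt{\lambda_i}$. Pinsker's inequality, (A10) and $u\le K$ now give $L_k\gtrsim\sigma_{\rm env}$.

**The selection term.** Let $s\ge1$ and $m_0=\min(p,n/p)$. Corollary 1(c) gives $L_k\gtrsim\varphi(s^2/m_0)$, which settles the case $s\ge\sqrt{m_0}$.

We always have $1/m_0\le h_0\lesssim\sqrt{\log(e/h_0)}/m_0$. Hence the same bound proves the version with the factor $\log^{3/4}(e/h_0)$. It also proves the sharp version for $s\le h_0^{-0.49}$ whenever $h_0\asymp1/m_0$.

The remaining case is $s\le h_0^{-0.49}$ with $h_0=\sqrt{\log n/n}$ and $n$ large. Cut $[1,K]$ into intervals of length $\epsilon_0h_0/20$. This gives $O(1/h_0)$ blocks, each with $w_g^2\le K^2h_0$, and with total weight at least $K^{-2}$. So $m\gtrsim1/h_0$ of them satisfy $w_g^2\ge ch_0$. On these blocks take

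$$
\pi_g=s/m,\qquad \tau_g^2=\log(m/s^2),\qquad y_g=\tau_g\sqrt{ch_0}.
$$

For large $n$ we have $\tau_g^2\ge0.009\log n$, and therefore

$$
n\delta_g^2\le\epsilon_0^2\log n/400\le\epsilon_0^2\tau_g^2 .
$$

Also $\sum_g\pi_g=s$, $\sum_g\pi_g^2e^{\tau_g^2}=1$ and $\Psi=sy_g$. Lemma 5 gives $L_k\gtrsim s\sqrt{h_0\log n}$, as required. ∎
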